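# One Generic Model: a Short Completeness Proof for Extracting Implied Realizers in EUF + LRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synthesis with uncomputable symbols, a specification may mention symbols that the synthesized program must avoid. Hozzová and Bjørner gave a search that combines congruence closure with Gaussian elimination to solve for a real-valued output $y$. Its input is a finite satisfiable set of literals over uninterpreted functions and linear real arithmetic, with Boolean terms assigned and implied equalities exchanged between the two theories. They state that the search terminates, and that it finds a computable term equal to $y$ whenever the literals entail such an equality. Their proof outline propagates infinitesimal changes through a non-standard model. We give a complete, elementary proof from one generic solution of the arithmetic constraints. This solution defines a model over the ordinary reals and an order in which the search solves the variables.

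## I. Introduction

A synthesis procedure can avoid quantifier elimination when its current constraints already force the value of the output. It must then express that value using only the permitted, or *computable*, symbols. For equality with uninterpreted functions (EUF), the expression can be read from a congruence closure. For linear real arithmetic (LRA), it can be found by Gaussian elimination.

Hozzová and Bjørner [1] assert that interleaving the two methods is complete for the combined theory. This is Proposition 15 of their paper and the main claim of its Section V, and it is the result we reprove. We do not treat their projection algorithms or their outer synthesis loop, whose correctness they argue by a two-line invariant.

The difficulty is that the search inspects finitely many terms, while a realizer could be any of infinitely many. The outline in [1] therefore turns a failed search into a model separating $y$ from all computable terms. It shifts $y$ by an infinitesimal, passes the shift along tableau rows and function arguments, and repairs the function interpretations. To finish that argument, one must show that the shifts demanded by different rows are compatible and respect all bounds, and then return to the standard reals.

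We keep the idea of a separating model, but choose all values at once, so that they have no accidental linear relations over $\mathbb Q$. The values of the solvable terms then span a $\mathbb Q$-subspace of $\mathbb R$ that no computable operation can leave. Nothing has to be propagated or repaired.

*Contributions.* For the solver states described in Section III, we provide:

1. A full proof of termination, soundness and completeness of the search, including its deletion of used tableau rows (Section IV). Beyond linear algebra, it uses that countably many null sets cannot cover a set of positive measure. No theory combination or interpolation theorem is needed.
2. From the same model, completeness against realizers that use case distinctions, and completeness for implied equalities between the solver's terms (Proposition 2 and Remark 4).

## II. Preliminaries

We use the sorts Real and Bool and any number of uninterpreted sorts. Terms are ground. They are built from uninterpreted symbols, including constants, and from the *arithmetic symbols*: rational numerals, addition, and multiplication by a rational. Remark 5 covers real coefficients.

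The output $y$ is an uninterpreted real constant. We fix a set $\boldsymbol c$ of uninterpreted symbols with $y\notin\boldsymbol c$, and count the constants $\top,\bot$ among its members. A symbol is *computable* if it is arithmetic or belongs to $\boldsymbol c$. A *computable term* contains only computable symbols. A *program* may also contain the `case` constructor, of which we use only that it returns the value of one of its branches.

Throughout, $\mathcal L$ is a finite satisfiable set of literals $s\simeq t$, $s\not\simeq t$ and $s\le t$, including $\top\not\simeq\bot$. A strict inequality is written as an inequality and a disequality. Predicates are Boolean-valued functions. As in a satisfying assignment of an SMT solver, $\mathcal L$ equates each of its Boolean terms with $\top$ or $\bot$.

A *tableau* is a homogeneous rational linear system in solved form: each row expresses one *basic* variable by *non-basic* variables. We identify tableaux that differ by pivoting. A *bound* is a constraint $x\le a$ or $x\ge a$ with $a\in\mathbb Q$. A *rational equation* has the form $\sum_i a_ix_i=a_0$ with all $a_i\in\mathbb Q$.

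A variable $x$ is *fixed* by a feasible tableau $T$ with bounds $B$ if it has the same value $\mathrm{val}(x)$ in all their solutions. This value is rational, since a nonempty rational polyhedron has a rational point.

## III. Searching for Implied Realizers

### A. Solver States

The search runs on a representation of $\mathcal L$ by an E-graph, a tableau and bounds. We first make the requirements on this representation explicit.

**Definition 1 (State).** Let $\mathcal T$ be a finite, subterm-closed set of terms containing $y$, $1$ and the terms of $\mathcal L$. Let $\mathsf E$ partition $\mathcal T$ into single-sorted classes, and write $[t]$ for the class of $t$. Let $T$ be a tableau and $B$ a finite set of bounds, whose variables are the real-sorted classes. Then $(\mathsf E,T,B)$ is a *state for* $\mathcal L$ if:

- **(S1)** $\mathcal L$ entails $T$, $B$ and the equalities within each class.
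- **(S2)** $\mathsf E$ is closed under congruence, contains the equalities of $\mathcal L$, and places every Boolean term in $[\top]$ or $[\bot]$. Further, $T,B$ entail $[s]\le[t]$ for each $s\le t$ in $\mathcal L$, and they entail
$$[s+t]=[s]+[t],\qquad [a\cdot s]=a[s],\qquad [a]=a[1],\qquad [1]=1$$
for the arithmetic terms in $\mathcal T$.
- **(S3)** $T,B$ do not entail $x=x'$ for two different classes $x,x'$.

Every $\mathcal L$ has a state. Put a slack term $s-t$ into $\mathcal T$ for each inequality $s\le t$, and compute the congruence closure. Take the homogeneous equations of (S2) as $T$, and take $1\le[1]\le1$ and $[s-t]\le0$ as $B$. While (S3) fails, merge the offending classes, close under congruence, and identify the merged variables in $T,B$. Each round preserves (S1) and (S2) and reduces the number of classes.

This loop is the usual exchange of equalities [2]. In [1], the equalities implied by LRA are passed to the congruence closure on demand. We perform all these merges first. They cannot be omitted:

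*Example 1.* Let $u,v,g$ be uncomputable. The literals $u\le v$, $v\le u$ and $y+g(v)\simeq g(u)$ entail $y\simeq0$. Until $[u]$ and $[v]$ are merged, none of $[y],[g(u)],[g(v)]$ is fixed, and the rules below can only reduce these three classes to one another.

### B. Inference Rules

As $\mathsf E$ and $B$ do not change during the search, we omit them from sequents. The sequent $T\vdash e\leadsto s$ says that $e$ is solved by the term $s$. The rules of [1] are:

$$\text{Fixed}\ \ \frac{x\text{ is fixed by }T,B}{T\vdash x\leadsto \mathrm{val}(x)}
\qquad\quad
\text{Sum}\ \ \frac{T\vdash x_i\leadsto s_i\ \text{ for all }i}{T\vdash \sum_i a_ix_i\leadsto\sum_i a_is_i}$$

$$\text{Congruence}\ \ \frac{f(\boldsymbol t)\in x,\quad f\text{ computable},\quad T\vdash[t_i]\leadsto s_i\ \text{ for all }i}{T\vdash x\leadsto f(\boldsymbol s)}$$

$$\text{Gauss}\ \ \frac{T\equiv\big(x=\sum_i a_ix_i\big),\,T'\qquad T'\vdash\sum_i a_ix_i\leadsto s}{T\vdash x\leadsto s}$$

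Gauss pivots $T$ so that $x$ is basic and continues without the row of $x$. The display in [1] interchanges $x$ and the sum in the two sequents. We follow the accompanying text and proof, which solve for the basic variable. A fifth rule in [1] returns a computable representative stored in the E-graph. It abbreviates a tree of Congruence steps, so we omit it.

A *goal* is the part $(T',e)$ of a sequent. The *search* explores the goals reachable from $(T,[y])$, keeps one term for each solved goal, and applies rules until no new goal is solved.

**Proposition 2 (Correctness and Completeness of the Search; [1, Proposition 15]).** *Let $\mathcal L$ be a finite satisfiable set of EUF + LRA literals as in Section II, let $(\mathsf E,T,B)$ be a state for it, and let $y$ be real-valued.*

1. *The search terminates.*
2. *If it returns $t$, then $t$ is a computable term and $\mathcal L\models y\simeq t$.*
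3. *If $\mathcal L\models y\simeq r$ for a computable term $r$, or even for a program $r$, then the search returns a term.*

*Proof of 1 and 2.* A linear system has at most one solved form for each choice of basic variables, and each Gauss step removes a row. Since $\mathcal T$ is finite, only finitely many goals are reachable, with finitely many ways to reduce each. This proves 1. By (S1), $\mathcal L$ entails every row, bound and class equality that a rule uses, and the rules introduce only computable symbols. Induction on derivations gives 2. ∎

Whether a rule applies does not depend on which terms solve its premises. The search therefore solves every reachable goal that has a derivation, and for part 3 it suffices to exhibit one.

## IV. Completeness from a Generic Model

### A. A Generic Solution

We give every class a real coordinate. Classes of sorts other than Real count as non-basic variables that occur in no row and have no bounds. Let $B_0\subseteq B$ consist of the bounds on variables fixed by $T,B$.

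**Lemma 3 (Generic Solution).** *There is a solution $p$ of $T,B$ such that every rational equation true at $p$ is entailed by $T,B_0$.*

*Proof.* The solution set $P$ of $T,B$ is convex, and it is nonempty by (S1). Hence it has positive measure in its affine hull. A rational equation that fails somewhere on $P$ defines a null subset of that hull. There are countably many such equations, so some $p\in P$ satisfies none of them. Thus every rational equation true at $p$ holds throughout $P$.

In particular, a bound that is tight at $p$ belongs to $B_0$. So if $q$ satisfies $T,B_0$, then $p+\lambda(q-p)\in P$ for a small real $\lambda>0$. A rational equation true at $p$ holds at this second point too, and therefore at $q$. ∎

By (S3), $p$ gives different values to different classes. We write $p[t]$ for $p([t])$.

### B. Completeness

*Proof of Proposition 2, part 3.* Form a list of classes, starting with those fixed by $T,B$. As long as possible, append an unlisted class $x$ such that

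- **(a)** $x$ contains a term $f(\boldsymbol t)$ with $f\in\boldsymbol c$ and all $[t_i]$ listed, or
- **(b)** $p(x)$ is a rational linear combination of the values of listed classes.

Let $W\subseteq\mathbb R$ be the $\mathbb Q$-span of the values of the listed classes. By (b),
$$x\text{ is listed}\iff p(x)\in W.\tag{1}$$
The class $[1]$ is fixed and $[\bot]$ satisfies (a), so $W$ contains $\mathbb Q$ and $p[\bot]$.

**Claim: $[y]$ is listed.** Define a structure $\mathcal M$ as follows. Interpret each uninterpreted sort by a copy of $\mathbb R$, and Bool by $\{p[\top],p[\bot]\}$. For each non-arithmetic symbol $f$, set
$$f^{\mathcal M}(p[t_1],\dots,p[t_n]):=p[f(t_1,\dots,t_n)]\qquad\text{whenever }f(t_1,\dots,t_n)\in\mathcal T.$$
On all other arguments, $f$ takes the default value $0$, or $p[\bot]$ if it is Boolean-valued. This is well defined because $p$ is injective and $\mathsf E$ is closed under congruence.

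By (S2) and induction on terms, each $t\in\mathcal T$ has the value $p[t]$ in $\mathcal M$. Hence the equalities and inequalities of $\mathcal L$ hold. The two sides of a disequality lie in different classes, by (S1) and the satisfiability of $\mathcal L$, so they receive different values. Thus $\mathcal M\models\mathcal L$.

The space $W$ is closed under the arithmetic symbols and under `case`. It is also closed under each $f\in\boldsymbol c$. Indeed, on arguments in $W$, the value of $f$ is either a default value, which lies in $W$, or it is $p[f(\boldsymbol t)]$ with all $p[t_i]\in W$. In the latter case all $[t_i]$ are listed by (1), so $[f(\boldsymbol t)]$ is listed by (a).

Every program therefore has its value in $W$. As $\mathcal M\models y\simeq r$, we obtain $p[y]\in W$, and (1) proves the claim.

**Claim: every listed class has a derivation.** Extend the list to an order on all classes, with the unlisted ones last. By Gaussian elimination, pivot $T$ so that each basic variable is expressed by *earlier* non-basic variables.

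A class $x$ appended by (b) is now basic. To see this, note that $p$ satisfies a rational equation expressing $x$ by earlier classes. By Lemma 3, $T,B_0$ entail this equation. If $x$ were non-basic, we could increase its value in $p$ by $1$ and recompute the basic variables. No earlier class would change, and in particular no fixed class. The result would satisfy $T,B_0$ and violate the equation.

We show by induction along the list that $(T',x)$ has a derivation whenever $T'$ results from $T$ by deleting rows of non-fixed variables later than $x$.

- Suppose $x$ is fixed by $T,B$. By Lemma 3, $T,B_0$ entail $x=\mathrm{val}(x)$. Each deleted row defines a variable other than $x$ that occurs in no other row and not in $B_0$. So $T',B_0$ still entail this equation, and Fixed applies.
- Suppose $x$ was appended by (a). Apply Congruence to the derivations for the earlier classes $[t_i]$.
- Suppose $x$ was appended by (b). Its row is still in $T'$, and the right-hand side contains only earlier classes. By induction they have derivations with this row deleted as well. Apply Sum and then Gauss.

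Taking $x=[y]$ and $T'=T$ completes the proof. ∎

*Example 2.* Let $a,f$ be computable and $u$ uncomputable. Consider $2u\le a$ and $y\simeq f(u)+a$, ignoring the Boolean constants. A generic solution has $p[u]=\sqrt2$, $p[a]=\sqrt{11}$ and $p[f(u)]=\sqrt3$. Then $W=\mathbb Q+\mathbb Q\sqrt{11}$, and $f^{\mathcal M}$ vanishes on $W$. No program reaches $p[y]=\sqrt3+\sqrt{11}$.

If we add $a\le2u$, every solution has $p[u]=p[a]/2$. The list then grows to include $[u]$, $[f(u)]$ and $[y]$, giving the realizer $f(a/2)+a$.

**Remark 4.** The model $\mathcal M$ satisfies $\mathcal L$ and separates all classes. Hence a state already contains every equality between terms of $\mathcal T$ that $\mathcal L$ entails. By Lemma 3, $T,B$ likewise entail every rational equation between real terms of $\mathcal T$ that $\mathcal L$ entails.

**Remark 5.** If arbitrary real coefficients and bounds are allowed, replace $\mathbb Q$ throughout by the field generated by the finitely many constants in $\mathcal L$, the state and $r$. This field is countable, and the proof is unchanged.

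## V. Related Work

*Synthesis.* The rules, the statement for computable terms and the termination argument are due to Hozzová and Bjørner [1]. So is the plan of confining all computable values to a set that misses $y$. Their set is $\mathbb Q$ inside a non-standard model, whereas ours is $W$ inside $\mathbb R$. Hajdu et al. [3] prove that a superposition calculus with uncomputable symbols is complete for realizable specifications. Their result concerns quantified formulas and a different calculus, without built-in arithmetic.

*Definability.* Alternating between two theories to enlarge a set of definable variables, as our list does, appears in Gulwani and Tiwari's combination of abstract interpreters [4]. Defining terms are also central to equality interpolation [5] and to the combined cover algorithm of Calvanese et al. [6]. Lemma 3 of [6] is close in spirit to our first claim: it places variables that are not implicitly definable outside a given model. That work treats general convex theories through model completions and eliminates individual variables. Peuter et al. [7] study definability when only some function symbols are shared.

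*Implied equalities.* The exchange of equalities goes back to Nelson and Oppen [2], and Remark 4 recovers its known completeness for EUF + LRA. Lemma 3 combines two standard facts: a generic point satisfies only the implied equations, and the affine hull of a polyhedron is determined by its implicit equalities [8]. Gulwani and Necula [9] use the probabilistic form of the first fact to decide linear equalities with uninterpreted functions. Completing finite function tables by default values is also standard. Our contribution is to use one generic point both for the separating model and for the pivoting order of the derivation.

## VI. Conclusions

We proved that the search of [1], run on a satisfiable EUF + LRA state closed under the exchange of equalities, solves a real-valued output whenever the literals equate it with a program. The proof has two steps: in a generic model all programs evaluate inside the span of the listed classes, and one echelon form of the tableau solves every listed class. The existence of the generic point depends on convexity, so the argument makes no claim about integer arithmetic.
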